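Claude

*Autonomous unpublished manuscript*

*Research Note*

# Beating the Davis-Putnam Exponent for Counting Models Would Beat Exhaustive Search on Polynomial-Size CNF Formulas

## Abstract

Consider a CNF formula with $m$ random clauses over $n$ variables, in which each literal enters each clause with a fixed rational probability $0<p<1/2$. A variant of the Davis-Putnam counter of Birnbaum and Lozinskii counts its models in average time $O(m^dn)$, where $d=-1/\log_2(1-p)$. Suppose that some algorithm, of any kind, has average time $m^cn^{O(1)}$ for all $m$ and $n$, with $c<d$. We prove that then, for every $a$, there is a $\delta>0$ such that satisfiability of all CNF formulas with $N$ variables and at most $N^a$ clauses, of unrestricted length, can be decided in randomized time $O(2^{(1-\delta)N})$. So $d$ is the exact exponent of the counting problem, provided that exhaustive search cannot be improved exponentially at some fixed polynomial size. The result holds even for algorithms that give only the parity of the count and err with a constant probability below $1/4$. It also extends to unequal probabilities of unnegated and negated literals.

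## 1. Introduction

The number $\mu(F)$ of models of a CNF formula $F$ is needed for computing degrees of belief and for inference in Bayesian networks. Computing it is #P-hard, but for random formulas in which every literal has a constant probability $p$ of entering a clause, the average cost is polynomial. This note asks what the degree of that polynomial has to be.

Goldberg et al. (1982) analyzed Davis-Putnam procedures for satisfiability on such formulas. Iwama (1989) and Lozinskii (1992) counted models by inclusion-exclusion, which is fast when the number $n$ of variables is large compared with the logarithm of the number $m$ of clauses. Birnbaum and Lozinskii (1999) introduced the counter CDP and bounded its average time, for all $m$ and $n$, by $O(m^{\lceil d\rceil}n)$, where $d=-1/\log_2(1-p)$.

Beame et al. (2013) and Bova et al. (2014), among others, proved lower bounds for counters whose runs can be recorded as decomposable circuits. Such bounds do not apply to inclusion-exclusion or to algebraic methods. We obtain a bound for all algorithms by a reduction from a worst-case problem.

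**Exhaustive search hypothesis.** *There is a constant $a$ such that, for every $\delta>0$, no randomized algorithm decides satisfiability of all CNF formulas with $N$ variables and at most $N^a$ clauses in time $O(2^{(1-\delta)N})$.*

It matters that clause length is unrestricted here. Algorithms with running time $2^{o(N)}$ for each *fixed* clause length were announced in 2026 (OpenAI, 2026; see also arXiv:2612.34699), so the usual Strong Exponential Time Hypothesis (SETH) is no longer a suitable assumption. To our knowledge, no exponential saving is known for general formulas with $N^a$ clauses when $a$ is a large constant. Our hypothesis is formally stronger than the unrestricted-length version of SETH, in which $a$ may depend on $\delta$.

We show that under this hypothesis **no algorithm has an exponent smaller than $d$**, for any fixed rational $0<p<1/2$. The exponent $d$ itself is attained by a variant of CDP. The reduction is unconditional.

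The closest earlier results concern other counting problems. Following Ball et al. (2017), Boix-Adserà et al. (2019) reduced counting cliques in arbitrary graphs to counting them in random graphs. Hirahara and Shimizu (2021) derived from SETH a nearly tight exponent for counting bicliques in random graphs, against algorithms with inverse polylogarithmic error. Dalirrooyfard et al. (2025) proved non-tight bounds for parity versions of Orthogonal Vectors and related problems, on specially constructed distributions. These reductions interpolate a polynomial of low degree between the given input and random inputs of the same shape. In our setting the given formula has polynomially many clauses, while the random one has exponentially many clauses of linear length, which form an exponentially small share of all possible clauses. We know of no earlier result that identifies the optimal exponent for these formulas.

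Our reduction draws a random formula and then draws some classes of its clauses afresh. The given formula determines only which classes are redrawn, so every formula produced has the right distribution. When the model counts are added modulo 2, assignments that falsify many clauses of the given formula cancel. Those that falsify a few are removed by inclusion-exclusion.

Section 2 describes the random formulas and the upper bound. Section 3 gives the reduction, and Section 4 extends it to counters that make errors. The longer proofs are collected in Appendix A.

## 2. Random Formulas and the Exponent of CDP

Logarithms are to base 2. A clause is a set of literals, and $F(x)\in\{0,1\}$ is the value of $F$ under the assignment $x$. For a partial assignment $\rho$, the formula $F|\rho$ over the remaining variables is obtained by deleting satisfied clauses and false literals.

### 2.1 The Distribution

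Fix rational $p_1,p_2>0$ with $p_1+p_2<1$. Independently for each variable, a random clause contains its unnegated literal with probability $p_1$, its negated literal with probability $p_2$, and both with probability $p_0$. We allow either usual convention, $p_0=0$ or $p_0=p_1p_2$. A random formula consists of $m$ independent random clauses. Put

$$q_1=1-p_1,\qquad q_2=1-p_2,\qquad q_0=1-p_1-p_2+p_0,\qquad \tau=\min(p_1,p_2)-p_0>0,$$

and define $d>1$ by

$$q_1^d+q_2^d=1. \tag{1}$$

For $p_1=p_2=p$ this is $d=-1/\log(1-p)$. If $\rho$ makes $i$ variables true and $j$ variables false, let $\theta(\rho)=q_1^iq_2^j$. This is the probability that $\rho$ satisfies no literal of a random clause.

A *Poisson formula of mean $M$* is a random formula whose number of clauses has the Poisson distribution with mean $M$. Equivalently, each possible clause $C$ occurs an independent Poisson number of times, with mean $M\Pr[C]$. Clauses are always shuffled before being passed to a counter, so a guarantee that holds for every $m$ carries over to Poisson formulas. We use four immediate facts.

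* (a) The parts of a Poisson formula that lie in disjoint classes of clauses are independent.
* (b) A conjunction of independent Poisson formulas is a Poisson formula, and the means add.
* (c) If $F$ is a Poisson formula of mean $M$ and $\rho$ is fixed, then $F|\rho$ is a Poisson formula of mean $M\theta(\rho)$.
* (d) Given that a full assignment $x$ falsifies a random clause, the $n$ literals false under $x$ belong to the clause independently, each with probability at least $\tau$.

### 2.2 The Upper Bound

CDP returns 0 on a formula containing an empty clause. Otherwise it splits on a variable and adds the two counts. Birnbaum and Lozinskii (1999, Section 4.2) stop splitting when few clauses remain and finish by inclusion-exclusion. We take the variant that splits on the variables in a fixed order and stops when at most $d$ clauses remain.

**Theorem 1** *The average running time of this variant of CDP is $O(m^dn)$, with $d$ given by (1).*

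For equal probabilities, this unrounded exponent is the one that Birnbaum and Lozinskii estimated informally. The proof, in Appendix A, is a routine calculation. We include it to show that the lower bound is matched.

## 3. A Lower Bound on the Average Running Time

We first prepare the given formula so that its model has a property which can be tested on a random clause.

### 3.1 Light Models

Let $x^*$ be a model of a set of clauses $\Psi$. The *true part* of a clause is the set of its literals that are true under $x^*$. We call $x^*$ *$t$-light* if no true part is shared by more than $t$ clauses of $\Psi$.

A *residual* of a formula is obtained by assigning some variables and then deleting duplicate clauses and clauses that properly contain another clause. The deletions do not change the set of models.

**Lemma 1** *For all $a\ge1$ and $\kappa>0$ there is a rational $\alpha>0$ with the following property. Let $\Phi$ have $N$ variables and at most $N^a$ non-tautological clauses, each of length at most $a\log N$, and let $x^*$ be a model of $\Phi$. Put each variable in a set $A$ independently with probability $\alpha$. Then, with probability $1-O(1/N)$:*

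1. *every clause of $\Phi$ has at most $\kappa\log N$ variables in $A$;*
2. *the restriction of $x^*$ to $A$ is an $N^\kappa$-light model of the residual obtained by assigning the other variables as in $x^*$.*

The proof is in Appendix A. Its first-moment step is an encoding argument of the kind used by Lovett et al. (2020) and by Park and Pham (2024). Shortening clauses by keeping a small fraction of the variables is also done in arXiv:2612.38461. For us the lemma takes the place of the sparsification lemma of Impagliazzo et al. (2001), whose bounds are too large at logarithmic clause length.

### 3.2 Redrawing the Admissible Clauses

Fix $t$ and a set $\Psi$ of clauses over $n$ variables, each of length at most $K$. Call an arbitrary clause $C$ *admissible* if no value of the difference $T\setminus C$ is shared by more than $t$ clauses $T\in\Psi$. For an assignment $x$, let $u(x)$ be the number of clauses of $\Psi$ that it falsifies. Let $g(x)$ be the probability that a random clause is admissible, given that $x$ falsifies it.

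If a model $x^*$ falsifies $C$, then clauses with the same difference $T\setminus C$ have the same true part. Hence $g(x^*)=1$ when $x^*$ is $t$-light.

For other assignments we use a planting argument in the manner of Alweiss et al. (2021). Call a set of literals *poor* if it includes at most $t2^K$ clauses of $\Psi$. If $C$ is admissible and $T\in\Psi$, then $C\cup T$ is poor. Indeed, every $T'\subseteq C\cup T$ has $T'\setminus C\subseteq T$, and each of these at most $2^K$ differences occurs at most $t$ times.

Now let $C$ be a random clause conditioned on being falsified by $x$, and let $T\in\Psi$ be falsified by $x$. By (d), $C\cup T$ is distributed as $C$ conditioned on $T\subseteq C$, and that condition has probability at least $\tau^K$. Therefore

$$g(x)\le\Pr[C\cup T\text{ is poor}]\le\tau^{-K}\Pr[C\text{ is poor and }T\subseteq C].$$

Add this inequality over the $u(x)$ choices of $T$. A poor set includes at most $t2^K$ of them, so the probabilities on the right add up to at most $t2^K$. This proves the following lemma.

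**Lemma 2** *A $t$-light model $x^*$ has $g(x^*)=1$. Every assignment $x$ satisfies $u(x)\,g(x)\le t(2/\tau)^K$.*

Let $\ell$ be an integer within distance 1 of $q_1^dn$, and put $\theta=q_1^\ell q_2^{n-\ell}$. By (1), $\binom n\ell\theta^d$ is the probability that a binomial variable of mean $q_1^dn$ equals $\ell$. So

$$\binom n\ell\theta^d=\Theta(n^{-1/2}). \tag{2}$$

Take three independent Poisson formulas of mean $1/\theta$. Let $B$ consist of the inadmissible clauses of the first. Let $U^0$ and $U^1$ consist of the admissible clauses of the second and third. We call

$$G^0=B\wedge U^0,\qquad G^1=B\wedge U^1$$

a *pair*. By (a), each member of a pair is a Poisson formula of mean $1/\theta$, whatever $\Psi$ is.

The two members differ at $x$ exactly when $x$ satisfies $B$ and just one of $U^0,U^1$. With $\lambda=\theta(x)/\theta$ and $g=g(x)$, this has probability

$$e^{-\lambda(1-g)}\cdot2e^{-\lambda g}(1-e^{-\lambda g})=2e^{-\lambda}(1-e^{-\lambda g}).$$

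This is at most $2\lambda e^{-\lambda}g\le g$, and it exceeds $1/3$ when $\lambda=g=1$.

**Lemma 3** *For every $x$, $\Pr[G^0(x)\ne G^1(x)]\le g(x)$. For a $t$-light model with exactly $\ell$ true variables, this probability exceeds $1/3$.*

### 3.3 Finding a Model by Counting

Assume that $(2/\tau)^K\le n^{1/4}$, and set

$$t=n^{1/4},\qquad v=\lceil n^{3/4}\rceil,\qquad k=\lceil 8n/\log n\rceil .$$

For $J\subseteq\Psi$, let $\rho_{J,j}$ be the partial assignment that makes $x_j$ true and makes all literals of all clauses in $J$ false. Terms for which these demands conflict are omitted from the sum below.

function FIND ($\Psi$: set of clauses over $x_1,\dots,x_n$);

1. for each variable, with probability $1/2$, exchange its two literals throughout $\Psi$;
2. draw independent pairs $(G_1^0,G_1^1),\dots,(G_k^0,G_k^1)$ for the resulting $\Psi$;
   for $s\in\{0,1\}^k$ let $F^s=G_1^{s_1}\wedge\dots\wedge G_k^{s_k}$;
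3. for $j=1,\dots,n$ compute, by calls to the counter,
   $$\xi_j=\sum_{s\in\{0,1\}^k}\ \sum_{J\subseteq\Psi,\ |J|\le v}\mu(F^s|\rho_{J,j})\bmod 2;$$
4. undo the exchanges of step 1 in $\xi$, and return it if it satisfies the input formula.

Since $K=O(\log n)$, the set $\Psi$ has $2^{O(\log^2n)}$ clauses. So there are $2^{o(n)}$ calls, and each $\rho_{J,j}$ assigns at most $vK+1=o(n)$ variables. Fix the outcome of step 1. By (b) and (c), each call is then made on a Poisson formula of mean at most $k/\theta$. The calls depend on one another, but this does not affect their total average time.

Exchanging the order of summation gives

$$\xi_j\equiv\sum_{x\in\{0,1\}^n}x_j\,Q(x)\,W(x)\pmod 2, \tag{3}$$

where

$$Q(x)=\sum_{i=0}^v\binom{u(x)}i,\qquad W(x)=\prod_{i=1}^k\big(G_i^0(x)+G_i^1(x)\big).$$

There are three kinds of terms in (3).

* If $1\le u(x)\le v$, then $Q(x)=2^{u(x)}$ is even.
* If $u(x)>v$, then $g(x)\le n^{-1/4}$ by Lemma 2. By Lemma 3, $W(x)$ is odd with probability at most $n^{-k/4}\le2^{-2n}$. All these terms are therefore even, except with probability $2^{-n}$.
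* If $x$ is a model, then $Q(x)=1$.

Suppose that $\Psi$ has exactly one model and that this model is $t$-light. Step 1 preserves both properties and makes the model $x^*$ uniformly random. It has $\ell$ true variables with probability $\binom n\ell2^{-n}$. In that case $W(x^*)$ is odd with probability at least $3^{-k}$, so (3) gives $\xi=x^*$ with probability at least $3^{-k}-2^{-n}=2^{-o(n)}$. Together with (2), this proves the next lemma.

**Lemma 4** *Let $(2/\tau)^K\le n^{1/4}$. FIND makes $2^{o(n)}$ calls, each on a Poisson formula of mean at most $k/\theta$, and spends average time $2^{o(n)}/\theta$ outside the calls. If $\Psi$ has exactly one model and it is $n^{1/4}$-light, then FIND returns it with probability at least $\theta^{-d}2^{-n-o(n)}$.*

Thus about $2^n\theta^d$ runs suffice. With a counter of exponent $c$ each run costs about $\theta^{-c}$, and the product is exponentially smaller than $2^n$ when $c<d$.

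**Theorem 2** *Fix $p_0,p_1,p_2$ as in Section 2.1, and let $c<d$. Suppose that an algorithm computes $\mu(F)\bmod2$ for random formulas in average time $m^cn^{O(1)}$, for all $m$ and $n$. Then for every $a$ there is a $\delta>0$ such that satisfiability of CNF formulas with $N$ variables and at most $N^a$ clauses can be decided in randomized time $O(2^{(1-\delta)N})$.*

The proof is completed in Appendix A.

## 4. Refining the Lower Bound

FIND needs all its calls to be answered correctly, so Theorem 2 leaves open that the hard formulas are very rare. We now allow a counter COUNT that errs with constant probability. The method is to hide each call as a small part of a larger random formula, as in other self-amplification arguments (Hirahara & Shimizu, 2023).

Introduce $2r$ new variables, and let $Y=\{01,10\}^r$ be a set of assignments to them. The *head* of a clause is its part on the new variables, and its *tail* is the rest. Each $y\in Y$ falsifies a random head with probability $(q_1q_2)^r$. The *full head* of $y$ consists of all $2r$ literals false under $y$. Among the heads falsified by $y$, it has conditional probability

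$$\phi=\left(\frac{(p_1-p_0)(p_2-p_0)}{q_1q_2}\right)^r,$$

where the base lies strictly between 0 and 1.

Let $H,R^0,R^1$ be independent Poisson formulas over the old variables, with means $(1-\phi)M$, $\phi M$ and $\phi M$. A *vote* on this triple is produced as follows.

1. Choose $y\in Y$ uniformly.
2. Give each clause of $H$ an independent random head, conditioned on being falsified by $y$ and not being its full head.
3. Draw a Poisson formula of mean $M/(q_1q_2)^r$ over all the variables, and add those of its clauses whose heads $y$ satisfies.
4. For $i=0,1$, form $D^i$ by further adding the clauses of $R^i$, each with the full head of $y$.
5. Return $\mathrm{COUNT}(D^0)+\mathrm{COUNT}(D^1)\bmod2$.

Every assignment to the new variables other than $y$ satisfies the full head of $y$. Hence

$$\mu(D^0)+\mu(D^1)\equiv\mu(H\wedge R^0)+\mu(H\wedge R^1)\pmod2. \tag{4}$$

The vote is *correct* if it equals (4). Put $\psi=q_0^2/(q_1q_2)<1$.

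**Lemma 5** *Suppose that, for every $m$ and $n$, COUNT gives the wrong parity with probability at most $1/4-\gamma$, where $\gamma>0$. Let $\phi\le1/2$. Call a triple bad if a vote on it is correct with probability less than $1/2+\gamma$. Then $(H,R^0,R^1)$ is bad with probability at most $32\gamma^{-2}\big(\frac{1+\psi}2\big)^r$.*

A majority of votes therefore computes (4) for all but an exponentially small share of the triples. In FIND, the formulas $R^0,R^1$ serve as one more pair.

**Theorem 3** *Let $\gamma>0$ be a constant. Theorem 2 remains true if the algorithm is only required, for every $m$ and $n$, to output $\mu(F)\bmod2$ with probability at least $3/4+\gamma$ over the formula and its own random choices.*

Both proofs are in Appendix A.

## 5. Concluding Remarks

Under the exhaustive search hypothesis, the root $d$ of (1) is the optimal exponent for exact counting. Table 1 lists it for the probabilities that Birnbaum and Lozinskii studied, beside the exponent of their bound, which uses the smaller of $p_1,p_2$.

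| $p_1$ | $p_2$ | Earlier upper bound | $d$ |
|---|---|---|---|
| 0.1 | 0.1 | 7 | 6.58 |
| 0.1 | 0.2 | 7 | 4.42 |
| 0.1 | 0.3 | 7 | 3.38 |
| 0.2 | 0.2 | 4 | 3.11 |
| 0.2 | 0.3 | 4 | 2.44 |
| 0.3 | 0.3 | 2 | 1.94 |
| 1/3 | 1/3 | 2 | 1.71 |

Table 1: Exponents of $m$ in the average running time

The lower bound concerns the hardest $n$ for a given $m$. For equal probabilities, the formulas produced by FIND have $n\approx d\log m$. With $p=0.1$ and $m=200$ this gives $n\approx50$, which is where the experiments of Birnbaum and Lozinskii located the hard cases. We claim nothing for much larger $n$, where inclusion-exclusion can be faster, or for approximate counting.

Two questions remain. The saving $\delta$ in Theorem 2 decreases with $a$, and a saving independent of $a$ would give the same exponent under a weaker hypothesis. We also do not know whether $3/4$ in Theorem 3 can be lowered to $1/2$.

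## Appendix A. Proofs

**Proof of Theorem 1.** Let $b=\lfloor d\rfloor+1$. A node of the splitting tree is an assignment $\rho$ to an initial segment of the variables. The number $X$ of clauses left at $\rho$ is binomial with parameters $m$ and $\theta(\rho)$. A split occurs there only if $X\ge b$. It costs $O(nX)$, including the work at children that are leaves. For $X\ge b$ we have $X\le X(X-1)\cdots(X-b+1)$, so

$$\mathbb E[X\mathbf 1_{X\ge b}]\le\min\{m\theta(\rho),\,(m\theta(\rho))^b\}.$$

Let $q=\max(q_1,q_2)$. For $j\ge0$, consider the nodes with $q^{j+1}<\theta(\rho)\le q^j$. None of them extends another. By (1), $\theta(\rho)^d$ is the probability of the prefix $\rho$ in a sequence of biased coin tosses, so these values add up to at most 1. Hence there are at most $q^{-(j+1)d}$ such nodes. With $z_j=mq^j$, the average time is at most

$$O(n)+O(nm^d)\sum_{j\ge0}\min\{z_j^{1-d},z_j^{b-d}\}.$$

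Since $1<d<b$, the terms with $z_j\ge1$ and those with $z_j<1$ form two geometric series with bounded sums. ∎

**Proof of Lemma 1.** Let $\mathcal U$ be a family of sets of at most $w=a\log N$ variables each. For a set $S$ of variables, let $X(S)$ be the number of inclusion-minimal sets among the distinct traces $U\cap S$, $U\in\mathcal U$.

First, $X(A)\le X(S)$ whenever $A\subseteq S$. Indeed, if $U\cap A$ is minimal, choose a minimal trace $Z\subseteq U\cap S$ on $S$. Then $Z\cap A$ is a trace on $A$ contained in $U\cap A$, and so equals it.

Next, let $S$ contain each variable independently with probability $\beta$. We claim that

$$\mathbb E\,X(S)\le(1-\beta)^{-w}. \tag{5}$$

For a minimal trace $Z$ on $S$, put $S'=S\setminus Z$. Some member of $\mathcal U$ is disjoint from $S'$. Let $U(S')$ be the first such member in a fixed order. Its trace on $S$ is contained in $Z$, hence equals $Z$, and so $Z\subseteq U(S')$. The pair $(S',Z)$ determines $S$, and $\Pr[S]=\Pr[S'](\beta/(1-\beta))^{|Z|}$. Summing over those $S'$ for which $U(S')$ exists, we get

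$$\mathbb E\,X(S)\le\sum_{S'}\Pr[S']\sum_{Z\subseteq U(S')}\Big(\frac\beta{1-\beta}\Big)^{|Z|}\le(1-\beta)^{-w}.$$

Choose a rational $0<\beta\le1/2$ with $(1-\beta)^{-a}\le2^{\kappa/2}$. By (5) and Markov's inequality, $\Pr[X(S)>N^\kappa]\le N^{-\kappa/2}$. Choose an integer $h\ge(2a+2)/\kappa$ and put $\alpha=\beta^h$. The set $A$ is distributed as the intersection of $h$ independent copies of $S$. By monotonicity, $X(A)>N^\kappa$ forces the same inequality for each copy. Thus

$$\Pr[X(A)>N^\kappa]\le N^{-h\kappa/2}\le N^{-a-1}. \tag{6}$$

For each of the at most $N^a$ true parts $P$ occurring in $\Phi$, let $\mathcal U$ consist of the variable sets of $T\setminus P$, where $T$ ranges over the clauses with true part $P$. If $P$ has a variable outside $A$, all these clauses disappear from the residual. Otherwise they keep the true part $P$, and those that survive the deletions have distinct minimal traces on $A$. A union bound over $P$, using (6), shows that assertion 2 fails with probability at most $1/N$.

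Finally, a clause has at most $N^a$ subsets. A set of more than $\kappa\log N$ variables lies in $A$ with probability at most $N^{-h\kappa}\le N^{-2a-2}$. So assertion 1 fails with probability at most $N^{-2}$. ∎

**Proof of Theorem 2.** Since $d>1$, we may assume $c\ge1$. We may also assume that $a\ge1$, that $N$ is large, and that the given formula $\Phi$ has no tautological clause.

*Step 1: a single light model.* The $c$-th moment of a Poisson variable of mean $M$ is $O((M+1)^c)$. By Lemma 4, a run of FIND therefore takes average time $\theta^{-c}2^{o(n)}$ on any input with $(2/\tau)^K\le n^{1/4}$. Repeat it $\theta^d2^{n+o(n)}$ times. If the input has a single model and that model is $n^{1/4}$-light, it is found with probability at least $0.9$. Since $\theta\le\max(q_1,q_2)^n$, the total average time is

$$2^{n+o(n)}\theta^{d-c}=O(2^{(1-\varepsilon)n}) \tag{7}$$

for some constant $\varepsilon>0$.

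*Step 2: short clauses.* Let $\Phi$ have at most $N^a$ clauses, each of length at most $a\log N$. Put $\kappa=1/(5\log(2/\tau))$, and take $\alpha$ from Lemma 1 for $a+1$ and $\kappa$. Let $\delta>0$ be a small constant.

First test $\lceil2^{(1-\delta)N}\rceil$ random assignments. If $\Phi$ has at least $2^{\delta N}$ models, this finds one with probability greater than $1/2$.

If $\Phi$ is satisfiable but has fewer models, then some set of at most $\delta N$ unit clauses leaves exactly one model when added to $\Phi$. To see this, repeatedly take a variable on which the remaining models disagree, and give it a value taken by at most half of them. There are at most $2^{\delta'N}$ sets of at most $\delta N$ unit clauses, where $\delta'\to0$ as $\delta\to0$.

For each such set, add it to $\Phi$ and draw $A$ as in Lemma 1. Abandon the set if $n=|A|<\alpha N/2$ or if assertion 1 of the lemma fails. Otherwise run Step 1 on the residuals of all $2^{N-n}$ assignments to the variables outside $A$. These residuals satisfy $(2/\tau)^K\le N^{1/5}\le n^{1/4}$, and also $N^\kappa\le n^{1/4}$. For the right set of unit clauses, Lemma 1 and concentration of $|A|$ show that, with probability $1-o(1)$, Step 1 is run on a residual whose single model is $n^{1/4}$-light. So a model is found with probability greater than $1/2$.

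By (7), this part takes average time $N^{O(1)}2^{(1+\delta'-\varepsilon\alpha/2)N}$. The constants $\varepsilon$ and $\alpha$ do not depend on $\delta$. For small $\delta$, the whole of Step 2 therefore takes average time $N^{O(1)}2^{(1-\delta)N}$.

*Step 3: long clauses.* We use the branching of Schuler (2005). Let $w=\lceil4a\log N\rceil$. While some clause is longer than $w$, select $w$ of its literals. On the left branch replace the clause by these literals, and on the right branch make them all false. The formula is satisfiable exactly when one of the two branches is.

A path has at most $N^a$ left turns. So at most $(N^a+1)^j\le2^{jw/3}$ leaves are reached by exactly $j$ right turns, and each of them has $N-jw$ variables. If $jw\le N/2$, apply Step 2 to these leaves, with $5a$ in place of $a$ and with $\delta\le1/3$. Up to polynomial factors this costs

$$2^{jw/3}\,2^{(1-\delta)(N-jw)}\le2^{(1-\delta)N}.$$

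If $jw>N/2$, search the leaves exhaustively, at a cost of $2^{N-2jw/3}\le2^{2N/3}$. Reducing $\delta$ slightly absorbs the sum over $j$ and all polynomial factors.

The algorithm accepts only after verifying a model. Stopping it at ten times the bound on its average time, and repeating it a constant number of times, gives a worst-case time bound and bounded error. A Poisson variable of mean $M=2^{O(N)}$ can be sampled to within statistical distance $2^{-N^2}$ in time $(M+1)N^{O(1)}$, as a sum of variables of mean at most 1. Using such samples changes the acceptance probability by $o(1)$. ∎

**Proof of Lemma 5.** Let $D$ be a Poisson formula of mean $M/(q_1q_2)^r$ over all the variables. For $y\in Y$, let $R_y$ consist of the tails of its clauses with the full head of $y$. Let $H_y$ consist of the tails of its other clauses whose heads $y$ falsifies. By (a), for each $i$ the tuple $(y,D^i,H,R^i)$ in a vote is distributed as $(y,D,H_y,R_y)$, with $y$ uniform and independent of $D$.

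Let $\mathrm{err}(D)$ be the probability that COUNT errs on $D$. Define

$$f(H,R)=\mathbb E[\mathrm{err}(D)\mid H_y=H,\ R_y=R]-\mathbb E\,\mathrm{err}(D),\qquad V=\mathbb Ef^2,$$

where the conditional expectation also averages over $y$. Then $\mathbb Ef=0$ and $V=\mathbb E[\mathrm{err}(D)f(H_y,R_y)]$. Since $0\le\mathrm{err}\le1$, the Cauchy-Schwarz inequality over $D$ gives

$$V^2\le\mathbb E_{y,y'}\,\mathbb E_D\big[f(H_y,R_y)\,f(H_{y'},R_{y'})\big] \tag{8}$$

for independent uniform $y,y'\in Y$.

Suppose that $y$ and $y'$ differ in $j$ of the $r$ blocks. We claim that the inner expectation is at most $4\psi^jV$. It is always at most $V$, so assume $\psi^j<1/4$. A head is falsified by both $y$ and $y'$ with probability $q_0^{2j}(q_1q_2)^{r-j}$, and such a head is not full. The tails with these heads form a Poisson formula $H^*$ of mean $\psi^jM$. Given $H^*$, the two arguments of $f$ in (8) are independent and identically distributed. So the inner expectation equals $\mathbb E[(\mathbb E[f\mid H^*])^2]$.

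By (b), $H_y$ can be represented as the conjunction of $L=\lfloor(1-\phi)\psi^{-j}\rfloor\ge\psi^{-j}/4$ independent formulas distributed as $H^*$, together with an independent remainder. The conditional expectations of $f$ given these $L$ formulas are its projections on mutually orthogonal spaces of functions of mean zero. They have equal norms. By Bessel's inequality each has squared norm at most $V/L$, which proves the claim.

The average of $\psi^j$ is $((1+\psi)/2)^r$, so (8) gives $V\le4((1+\psi)/2)^r$. By Chebyshev's inequality, both $f(H,R^0)$ and $f(H,R^1)$ are at most $\gamma/2$, except with probability $8V/\gamma^2$. When they are, each of the two calls in a vote errs with probability at most $1/4-\gamma/2$, and the triple is not bad. ∎

**Proof of Theorem 3.** Only Step 1 of the proof of Theorem 2 uses the counter, so it suffices to repair that step. Let $r=\lceil\sigma n\rceil$ for a small constant $\sigma>0$, and define $M$ by $(1-\phi)M=k/\theta$.

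In FIND, draw two more independent Poisson formulas $R^0,R^1$ of mean $\phi M$. Replace each term $\mu(F^s|\rho)$ by

$$\mu((F^s\wedge R^0)|\rho)+\mu((F^s\wedge R^1)|\rho).$$

This multiplies $W(x)$ in (3) by $R^0(x)+R^1(x)$. By (c), the triple $(F^s|\rho,R^0|\rho,R^1|\rho)$ has the distribution required by Lemma 5, with $M\theta(\rho)$ in place of $M$. Compute the parity of each new term as the majority of $n^2$ independent votes. Every call is again made on a Poisson formula, so a run takes average time $\theta^{-c}2^{O(\sigma n)}$. Here and below, the constant in $O(\sigma n)$ does not depend on $\sigma$.

Call a triple over the $n$ variables *unlucky* if its restriction by some partial assignment to at most $vK+1$ variables is bad. This notion does not depend on $\Psi$. There are $2^{o(n)}$ such partial assignments. By Lemma 5, for each $s$ the triple $(F^s,R^0,R^1)$ is unlucky with probability at most $2^{-\eta n}$, for some constant $\eta=\eta(\sigma)>0$ and all large $n$.

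Let $\Psi$ have a single model, which is $n^{1/4}$-light. Condition on the event that after the exchanges this model $x^*$ has $\ell$ true variables. It is then uniform among such assignments. Put $\nu=2\phi M\theta$, so that $\nu\to0$ and $\nu\ge2^{-O(\sigma n)}$. The event $\mathcal E$ that $R^0(x^*)\ne R^1(x^*)$ has probability $2e^{-\nu/2}(1-e^{-\nu/2})\ge\nu/2$. Given $x^*$, it is independent of the $k$ pairs. So the new value of $W(x^*)$ is odd with probability at least $3^{-k}\nu/2$.

Because $\mathcal E$ is rare, we must show that the unlucky triples are not concentrated on it. For each fixed $s$, the distribution of $(F^s,R^0,R^1)$ is the same for every outcome of the exchanges. This triple is therefore independent of $x^*$. Let

$$Z=\sum_{C\text{ in }R^0\wedge R^1}\Pr_x[x\text{ falsifies }C],$$

where $x$ is uniform among the assignments with $\ell$ true variables, and clauses are counted with multiplicity. Given the triple, $\mathcal E$ has probability at most $Z$.

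The formulas for the mean and variance of a Poisson sum, together with (d), give

$$\mathbb EZ=\nu,\qquad \operatorname{Var}Z=2\phi M\Pr_{x,x',C}[x\text{ and }x'\text{ falsify }C]\le\nu\,\mathbb E(1-\tau)^{\operatorname{dist}(x,x')}.$$

Here $x'$ is an independent copy of $x$, and dist is the Hamming distance. Since $\binom n\ell=2^{\Omega(n)}$, this distance is $\Omega(n)$ except with probability $2^{-\Omega(n)}$. So $\operatorname{Var}Z\le\nu2^{-\Omega(n)}$, with a constant independent of $\sigma$. For small $\sigma$ it follows that $\mathbb EZ^2\le2\nu^2$. By Cauchy-Schwarz,

$$\Pr[\mathcal E\text{ holds and }(F^s,R^0,R^1)\text{ is unlucky}]\le\sqrt2\,\nu\,2^{-\eta n/2}.$$

If none of the $2^k$ triples is unlucky, all the majorities are correct except with probability $2^{-\Omega(n^2)}$. As before, the terms of (3) with $u(x)>v$ are all even except with probability $2^{-n}$. Under our conditioning, FIND therefore returns the model with probability at least

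$$\tfrac12\,3^{-k}\nu-2^k\sqrt2\,\nu\,2^{-\eta n/2}-2^{-n}-2^{-\Omega(n^2)}\ \ge\ \tfrac14\,3^{-k}\nu,$$

for small $\sigma$ and large $n$, because $k=o(n)$.

By (2), the unconditional probability is at least $\theta^{-d}2^{-n-O(\sigma n)}$. Repetition finds the model with probability at least $0.9$ in average time $2^{n+O(\sigma n)}\theta^{d-c}$. For small enough $\sigma$ this is $O(2^{(1-\varepsilon)n})$ for some $\varepsilon>0$, as in (7). FIND verifies its output, so wrong answers of COUNT never cause a wrong acceptance. Steps 2 and 3 apply unchanged. ∎
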